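\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbp}{d_{bp}}
\newcommand{\dopt}{d_{opt}}
\newcommand{\dmid}{d_{mid}}

\begin{document}
\title{Restarting Belief Propagation Below Its Threshold\\ in Compressed Sensing: A Three-Halves Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers compressed sensing of a length-$N$ sparse Gaussian signal with an i.i.d.\ Gaussian matrix and Gaussian noise. Zhu and Baron identified a region where belief propagation (BP) misses the minimum mean square error (MMSE), and suggested that better algorithms may exist there. We quantify the cost of doing better when the measurement rate is a small fixed distance $\eps$ below the BP threshold and $N\to\infty$. Our results cover almost every noise level at which this threshold exists. Among $\exp(C\eps^{3/2}N)$ randomly perturbed runs of BP, one comes arbitrarily close to the MMSE. The power $3/2$ is optimal for restarts: in any list of $\exp(c\eps^{3/2}N)$ algorithms, each accessing the matrix through $o(N/\log N)$ matrix-vector products, every member exceeds the MMSE by a constant.
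\end{abstract}

\section{Introduction}
\subsection{Motivation}
In compressed sensing (CS) with a large i.i.d.\ Gaussian matrix, one scalar equation due to Tanaka \cite{Tanaka} describes both the minimum mean square error (MMSE) \cite{RP,BKMMZ} and the error of belief propagation (BP) in its approximate message passing form \cite{DMM,BM}. Zhu and Baron \cite{ZB} used this equation to divide the plane of measurement rates $R$ and inverse noise levels $\gamma$ into performance regions; see also Krzakala et al.\ \cite{KMSSZ}. In their Region~3, which lies just below a threshold $R_{bp}(\gamma)$, BP stops at a fixed point whose error exceeds the MMSE. They proposed looking for algorithms that do better in this region.

Spatial coupling removes the gap, but requires a different matrix \cite{KMSSZ,DJM}. For the i.i.d.\ matrix, Region~3 is believed to be computationally hard \cite{AFUZ}. BP is known to be optimal among first order methods with Lipschitz updates and a bounded number of iterations \cite{CMW,MW}, and its optimality among low degree polynomials has been studied in a related model \cite{FJSW}. These results leave open how much work suffices to beat BP, and how that work grows as one enters Region~3.

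\subsection{Contribution}
Let $R=R_{bp}(\gamma)-\eps$, where $\eps$ is small and fixed, and let the signal length $N$ grow. We consider sparse Gaussian signals and assume that the threshold is nondegenerate, which holds for almost every $\gamma$ at which it exists.

A side observation of the signal at signal-to-noise ratio (SNR) of order $\eps$ would let BP succeed, and guessing such an observation takes $\exp(O(\eps)N)$ attempts. Our main result is that \emph{the optimal number of attempts is $\exp(\Theta(\eps^{3/2})N)$}.
\begin{itemize}
\item \textbf{Algorithm (Theorem~\ref{thm.up}):} Once BP has stalled, we add one weak random vector to its iterates for $O(\eps^{-1/2})$ iterations. It then gets arbitrarily close to the MMSE with probability at least $\exp(-C\eps^{3/2}N)$. Repeating and validating gives a single estimate within $O(\eps^{1/4})$ of the MMSE, in time $\exp(O(\eps^{3/2})N)$ and polynomial memory.
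\item \textbf{Lower bound (Theorem~\ref{thm.low}):} Take $\exp(c\eps^{3/2}N)$ algorithms, each with unlimited computation and $o(N/\log N)$ adaptive matrix-vector products. With high probability, none improves on the error of BP by more than $O(\sqrt\eps)$, whereas the gap to the MMSE is of order one.
\end{itemize}
The lower bound concerns this query model, and is not a bound on the running time of arbitrary algorithms.

The power $3/2$ is familiar in statistical physics as the height of a mean field free energy barrier near a spinodal point; our theorems give it an algorithmic meaning. Tradeoffs between running time and signal strength were obtained for sparse principal component analysis by Ding et al.\ \cite{DKWB}, using a different method. Our lower bound builds on Gaussian conditioning \cite{Bolt,BM}, the orthogonalization of Montanari and Wu \cite{MW}, and the query lower bounds of Simchowitz et al.\ \cite{SER}. What it adds is a large deviation estimate whose error does not accumulate over the queries.

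\subsection{Organization}
Section II reviews Tanaka's equation and state evolution. Section III constructs and analyzes the randomized version of BP. The lower bound is proved in Section IV, and Section V closes with open questions.

\section{Background}
The entries of $x\in\mathbb{R}^N$ are i.i.d.\ copies of $X\sim(1-p)\delta_0+p\,\mathcal{N}(0,1)$, where $0<p<1$. The matrix $\Phi\in\mathbb{R}^{M\times N}$ has i.i.d.\ $\mathcal{N}(0,1/N)$ entries, and $M/N\to R$. We observe
\begin{equation}
y=\Phi x+\sigma z,\qquad \sigma^2=1/\gamma,
\end{equation}
where $z\sim\mathcal{N}(0,I)$, and $x,\Phi,z$ are independent. We write $\|v\|_N=\|v\|/\sqrt N$ and call $\|x-u\|_N^2$ the \emph{error} of an estimate $u$. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$.

Let $\mmse(s)$ be the MMSE of $X$ given $\theta=sX+\sqrt sZ$, where $Z\sim\mathcal{N}(0,1)$. The posterior mean and variance are $K_s'(\theta)$ and $K_s''(\theta)$, where
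\[
K_s(\theta)=\ln\Big(1-p+\frac{p}{\sqrt{1+s}}\,e^{\theta^2/(2+2s)}\Big).
\]
If $\pi$ is the posterior probability that $X\neq0$, then $1-\pi\le\frac{1-p}{p}\sqrt{1+s}\,e^{-\theta^2/(2+2s)}$, and so
\begin{equation}\label{eq.var}
0<K_s''(\theta)=\frac{\pi}{1+s}+\frac{\pi(1-\pi)\theta^2}{(1+s)^2}\le\frac1p .
\end{equation}
The function $\mmse$ is smooth, and $\mmse'(s)=-\E[K_s''(\theta)^2]$ \cite{GWSV}. The denoiser $f_\tau(w)=\E[X\,|\,X+\sqrt\tau Z=w]$ has derivative $f_\tau'(w)=\mathrm{Var}(X|w)/\tau$, which is positive and not constant. Each derivative of $f_\tau$ is bounded, locally uniformly in $\tau>0$.

In terms of the error $d$, Tanaka's equation reads
\begin{equation}
d=T(d),\qquad T(d)=\mmse\Big(\frac{R}{\sigma^2+d}\Big);
\end{equation}
the degradation used in \cite{ZB} is $\eta=1/(1+\gamma d)$. The map $T$ is increasing. BP iterates $T$ from $d=p$, and so converges to the largest fixed point $\dbp$. With $s=R/(\sigma^2+d)$,
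\begin{equation}\label{eq.Psi}
T(d)-d=\frac{\Psi(s)-R}{s},\quad \Psi(s)=s\big(\sigma^2+\mmse(s)\big).
\end{equation}
The free energy is a function of $s$ with derivative $(\Psi(s)-R)/(2s)$. When it has a unique minimizer, the MMSE converges to the corresponding fixed point \cite{RP,BKMMZ}.

Suppose that some rate gives several fixed points, and let $R_{bp}$ be the supremum of such rates. We call $\gamma$ \emph{regular} if $\Psi(s)=R_{bp}$ has exactly two solutions $s_c<s_g$, and
\[
\Psi'(s_c)=0,\qquad\Psi''(s_c)<0,\qquad\Psi'(s_g)>0 .
\]

\begin{lemma}
For each $p$, almost every $\gamma$ for which some rate gives several fixed points is regular.
\end{lemma}
\begin{proof}
The posterior variance is at most $\E[Z^2|\theta]/s$, so $\mmse'(s)\ge-3/s^2$. Thus $\Psi'>0$ for large $s$, as well as near $0$. Apply Sard's theorem to $\Psi'-\sigma^2$, which does not depend on $\sigma$. For almost every $\sigma^2$, all critical points of $\Psi$ are nondegenerate, and so there are finitely many.

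If two such points $s\neq s'$ have equal values, the difference of the values has derivative $s-s'\ne0$ with respect to $\sigma^2$. Such triples $(\sigma^2,s,s')$ are isolated, hence countable. For the remaining $\sigma^2$, $R_{bp}$ is the value at the unique highest local maximum $s_c$, and all other critical values are smaller. Since $\Psi(0)=0$ and $\Psi(\infty)=\infty$, the claim follows.
\end{proof}

Let $\gamma$ be regular, $d_c=\mmse(s_c)$, and $R=R_{bp}-\eps$ with $\eps$ small. Taylor expansion of \eqref{eq.Psi} shows that $T$ has exactly three fixed points $\dopt<\dmid<\dbp$, and
\begin{equation}\label{eq.geom}
\begin{gathered}
\dbp-d_c=\Theta(\sqrt\eps),\qquad d_c-\dmid=\Theta(\sqrt\eps),\\
T(d_c)-d_c=\Theta(\eps),\qquad \dopt=\mmse(s_g)+O(\eps).
\end{gathered}
\end{equation}
Iterating $T$ from any point below $\dmid$ leads to $\dopt$. At $\eps=0$ the free energy decreases strictly from $s_c$ to $s_g$. Therefore $\dopt$ is the limiting MMSE for small $\eps$, and $(R,\gamma)$ is in Region~3.

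We use state evolution \cite{BM} in the following form, which is a special case of the master theorem of Yang \cite{Yang} for rectangular matrices.

\begin{lemma}[State evolution]\label{lem.se}
Let $g\sim\mathcal{N}(0,I_N)$ be independent of $(x,\Phi,z)$. Fix finitely many constants $\sigma_n$ and continuously differentiable functions $F_n$ that, with their gradients, have polynomial growth. Applying $F_n$ entrywise, define an \emph{input}, a \emph{residual}, and an \emph{output} by
\begin{align}
a^n&=F_n(x,g,h^1,\dots,h^{n-1}),\nonumber\\
\rho^n&=\Phi a^n+\sigma_nz-\frac1R\sum_{l<n}\E\Big[\frac{\partial F_n}{\partial H_l}\Big]\rho^l,\label{eq.res}\\
h^n&=\Phi^T\rho^n/R-a^n.\label{eq.out}
\end{align}
Expectations refer to $(X,G,H_1,H_2,\dots)$, where $X$, $G\sim\mathcal{N}(0,1)$, and the centered Gaussian vector $(H_n)$ are independent, with
\begin{equation}\label{eq.cov}
\Cov(H_n,H_l)=(\sigma_n\sigma_l+\E[F_nF_l])/R .
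\end{equation}
Then the average over $i$ of any continuous function of $(x_i,g_i,h_i^1,h_i^2,\dots)$ with polynomial growth converges in probability to its expectation.
\end{lemma}

\section{Reconstruction in Region 3}
In this section $\gamma$ is regular, $R=R_{bp}-\eps$, and constants depend only on $p$ and $\gamma$. Capital letters denote the limits given by Lemma~\ref{lem.se}.

\subsection{Randomized belief propagation}
Draw $g\sim\mathcal{N}(0,I_N)$. Start from $u^{-t_0}=0$ and $r^{-t_0-1}=0$, and iterate
\begin{equation}\label{eq.alg}
\begin{split}
r^t&=y-\Phi u^t+b_tr^{t-1}+\nu_tr^0,\\
w^t&=u^t+\Phi^Tr^t/R+\chi_t\sqrt\kappa\,g,\\
u^{t+1}&=f^t(w^t).
\end{split}
\end{equation}
Here $\chi_t=1$ for $1\le t\le2k$ and $\chi_t=0$ otherwise, and $\nu_t=0$ unless $2\le t\le3k$. The scalars and the denoisers $f^t$ are specified below; they depend on neither $N$ nor the data. For $t\le0$ and $t>3k$, \eqref{eq.alg} is ordinary BP.

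\begin{theorem}\label{thm.up}
Let $\gamma$ be regular. There are $C,\eps_0>0$ with the following property. For $0<\eps<\eps_0$ and $\zeta>0$, the parameters of \eqref{eq.alg} and a stopping time $t_1$ can be chosen independently of $N$ so that, w.h.p.\ over $(x,\Phi,z)$,
\[
\Pr\nolimits_g\big(\|x-u^{t_1}\|_N^2\le\dopt+\zeta\big)\ge\exp(-C\eps^{3/2}N).
\]
\end{theorem}

The proof finds $k\approx\eps^{-1/2}$ asymptotically orthogonal vectors $v^0,\dots,v^{k-1}$ that depend on the unknown signal. Adding $v^0$ to $w^t$ lowers the error, and one iteration of BP converts $v^{j+1}$ into $v^j$. Their average therefore helps about as much as $v^0$ does, although its squared norm is about $k$ times smaller. This makes it much more likely that $g$ has a useful component along the average.

\subsection{Construction of the helpful directions}
Write $e^t=x-u^t$, $d_t=\E[E_t^2]$, and $\tau_t=(\sigma^2+d_t)/R$. We always take $b_{t+1}=\E[(f^t)'(W_t)]/R$. Let $\rho^t$ and $h^t$ be the residual and output of Lemma~\ref{lem.se} for the input $e^t$, with noise coefficient $\sigma$.

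For $t\le0$ take $f^t=f_{\tau_t}$. Then $w^t=x+h^t$ and $d_{t+1}=T(d_t)$ for $t\le0$, and $r^t=\rho^t$ for $t\le1$. Choose $t_0$ so that $d_0\le\dbp+\eps^2$.

For $l\le t\le0$ we have $\Cov(H_l,H_t)=\tau_t$. Indeed, if this holds at time $t$, then $W_t$ is a sufficient statistic for $X$ given $(W_l)_{l\le t}$. Thus $\E[E_{t+1}E_l]=d_{t+1}$ for $l\le t+1$, and \eqref{eq.cov} continues the induction. In particular,
\begin{equation}\label{eq.conv}
\E[(E_1-E_0)^2]=d_0-d_1\le\eps^2 .
\end{equation}

Put $f=f_{\tau_0}$, $D=f'(W_0)$, and
\[
\lambda=\E[D^2]/R=T'(d_0)=1+O(\sqrt\eps).
\]
Define $v^0$ entrywise from $(x,w^0)$ by the formula
\[
V_0=\frac{\big(D-\E[D^2]/\E[D]\big)\big(X-f(W_0)\big)}{\tau_0\big(\E[D^3]-\E[D^2]^2/\E[D]\big)} .
\]
The denominator is positive by the Cauchy--Schwarz inequality, because $D$ is positive and not constant. By continuity it stays bounded away from zero as $\eps\to0$. Since $\mathrm{Var}(X|W_0)=\tau_0D$, we get $\E[V_0X]=0$ and
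\begin{equation}\label{eq.gain}
\E[(X-f(W_0))DV_0]=1 .
\end{equation}
By sufficiency, $V_0$ has mean zero given $(W_l)_{l\le0}$. Hence $\E[V_0E_l]=0$ for all $l\le1$.

Let $\tilde\rho^j$ and $\tilde h^j$ be the residual and output for the input $v^j$, with noise coefficient $0$, and define entrywise
\[
v^{j+1}=-f'(w^0)\,\tilde h^j .
\]
If $V_j$ is orthogonal to all $E_l$ with $l\le1$, then \eqref{eq.cov} makes $\tilde H_j$ independent of $(X,(H_l)_{l\le1})$. In turn, $V_{j+1}=-D\tilde H_j$ is orthogonal to these $E_l$ and to $V_0$. By induction this holds for every $j$, and $\E[V_{i+1}V_{j+1}]=\lambda\E[V_iV_j]$. Consequently,
\begin{equation}\label{eq.orth}
\E[V_iV_j]=R\,\Cov(\tilde H_i,\tilde H_j)=\mathbf 1_{\{i=j\}}\lambda^j\,\E[V_0^2].
\end{equation}

By \eqref{eq.geom}, we can fix a constant $C_0\ge1$ such that $\mu=C_0\sqrt\eps$ satisfies $\mu/4>d_0-\dmid$. For a small constant $\beta$, set
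\begin{equation}\label{eq.par}
k=\Big\lfloor\frac\beta\mu\Big\rfloor,\quad A=\frac\mu k,\quad\kappa=\frac{A}{8R},\quad
\bar v=\frac Ak\sum_{j=0}^{k-1}v^j .
\end{equation}
Note that $\mu^2\le\beta A$, and that $\bar v$ does not depend on $g$.

\subsection{Crossing the barrier}
We first analyze the \emph{helped run}, in which $\sqrt\kappa g$ in \eqref{eq.alg} is replaced by $\sqrt\kappa g+\bar v$. The limits $W_t$ and $d_t$, and thus the parameters of the algorithm, are those of this run. Take $f^t=f$ for $1\le t<3k$, and $f^t=f_{\tau_t}$ for $t\ge3k$. Put $\lambda_t=\E[f'(W_t)D]/R$.

\begin{lemma}\label{lem.rep}
The $\nu_t$ can be chosen so that, for $1\le t\le3k$,
\begin{align}
r^t&=\rho^t+\sum_{j<k}n_j^t\tilde\rho^j,\label{eq.r}\\
w^t&=x+h^t+\chi_t\sqrt\kappa g+\sum_{j<k}\big(c_j^tv^j+n_j^t\tilde h^j\big),\label{eq.w}
\end{align}
where $n_j^1=0$, $c_k^t=0$, and, for $0\le j<k$,
\[
c_j^t=\chi_tA/k+n_j^t,\qquad n_j^{t+1}=\lambda_tc_{j+1}^t .
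\]
\end{lemma}
\begin{proof}
Equation \eqref{eq.r} holds at $t=1$, and it implies \eqref{eq.w} by \eqref{eq.out}. Given \eqref{eq.w}, the input $e^{t+1}=x-f(w^t)$ depends on the outputs $h^t$, $\tilde h^j$, and $h^0$, the last only through the $v^j$. Its expected derivative is $-Rb_{t+1}$ with respect to $H_t$, and $R(\lambda_tc_{j+1}^t-b_{t+1}n_j^t)$ with respect to $\tilde H_j$. Define $\nu_{t+1}$ so that the expected derivative with respect to $H_0$ is $-R\nu_{t+1}$. Then \eqref{eq.res} gives
\[
\rho^{t+1}=y-\Phi u^{t+1}+b_{t+1}r^t+\nu_{t+1}r^0-\sum_{j<k}\lambda_tc_{j+1}^t\tilde\rho^j,
\]
which is \eqref{eq.r} at time $t+1$.
\end{proof}

Solving the recursion yields
\begin{equation}\label{eq.c}
c_j^t=\frac Ak\sum_{i=0}^{\min(k-j,\,t)-1}\chi_{t-i}\prod_{l=1}^{i}\lambda_{t-l}.
\end{equation}
All coefficients vanish at $t=3k$, so $r^{3k}=\rho^{3k}$ and $w^{3k}=x+h^{3k}$. From then on the helped run again obeys $d_{t+1}=T(d_t)$.

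\begin{lemma}\label{lem.cross}
If $\beta$ and then $\eps$ are small enough, then $d_{3k}\le d_0-\mu/4<\dmid$.
\end{lemma}
\begin{proof}
Implied constants in this proof do not depend on $\beta$. Since $\lambda=1+O(\mu)$ and $k\mu\le\beta$, we have $|\lambda-1|\le1/(2k)$. Let $\ell_t=\E[(E_t-E_0)^2]$. We show by induction on $t$ that
\begin{equation}\label{eq.ind}
\begin{gathered}
|d_l-d_0|\le5Al,\quad\ell_l\le5Al\quad(1\le l\le t),\\
|\lambda_l-1|\le1/(2k)\quad(1\le l<t).
\end{gathered}
\end{equation}
The case $t=1$ follows from \eqref{eq.conv}. Assume \eqref{eq.ind} for some $t<3k$. The products in \eqref{eq.c} lie in $[1/2,2]$, so $0\le n_j^t\le c_j^t\le2A$. Moreover,
\begin{equation}\label{eq.czero}
c_0^t\ge A/2\quad\text{if }k\le t\le2k .
\end{equation}

\emph{Step 1: rough estimates.} Given $(X,H_0)$, the increment $W_t-W_0$ is Gaussian by \eqref{eq.w}. Its conditional mean is
\begin{equation}\label{eq.mean}
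B_t=\frac{d_t-d_0-\ell_t}{2R\tau_0}H_0+c_0^tV_0,
\end{equation}
and both coefficients are $O(\mu)$. Its conditional variance is uniformly $O(\mu)$. Indeed, $H_t-H_0$ has variance $\ell_t/R$, we have $\kappa=O(\mu)$, and $\sum_j(n_j^t-c_{j+1}^tD)\tilde H_j$ has conditional variance $O(kA^2)=O(\mu^2)$ by \eqref{eq.orth}. Second order Taylor expansions around $W_0$ now give
\begin{gather}
\lambda_t=\lambda+O(\mu),\nonumber\\
R\,\Cov(H_{t+1},\tilde H_0)=\E[(X-f(W_t))V_0]=O(\mu).\label{eq.covzero}
\end{gather}
In particular, $|\lambda_t-1|\le1/(2k)$ for small $\beta$.

\emph{Step 2: the variance to second order.} Conditionally on $(X,H_0)$, Gaussian integration by parts gives
\begin{equation}\label{eq.covj}
\begin{split}
\Cov(H_{t+1},\tilde H_{j+1})&=\E[f(W_t)D\tilde H_j]/R\\
&=\lambda_t\Cov(H_t,\tilde H_j)+O(A).
\end{split}
\end{equation}
Equations \eqref{eq.covzero} and \eqref{eq.covj} also hold at earlier times, and $\Cov(H_1,\tilde H_j)=0$. Unrolling at most $k$ steps shows that $\Cov(H_t,\tilde H_j)=O(\mu+kA)=O(\mu)$ for all $j<k$. The cross terms between $H_t$ and the $\tilde H_j$ in \eqref{eq.w} therefore total $O(kA\mu)=O(\mu^2)$. Hence the conditional variance of $W_t-W_0$ is $\ell_t/R+\chi_t\kappa+O(\mu^2)$, uniformly.

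\emph{Step 3: the drift.} The third and fourth conditional moments of $W_t-W_0$ are $O(\mu^2)$ times a polynomial in $|X|$ and $|H_0|$. Let $\psi(w)$ be $(X-f(w))^2$ or $(f(w)-f(W_0))^2$. Taylor expansion with a fourth order remainder gives
\begin{multline*}
\E[\psi(W_t)]=\E[\psi(W_0)]+\E[\psi'(W_0)B_t]\\
+\tfrac12(\ell_t/R+\chi_t\kappa)\,\E[\psi''(W_0)]+O(\mu^2).
\end{multline*}
In both cases $\E[\psi''(W_0)]=2R\lambda$; in the first, this uses $\E[X|W_0]=f(W_0)$. In the first case, integration by parts gives $\E[\psi'(W_0)H_0]=2R\lambda\tau_0$, and \eqref{eq.gain} gives $\E[\psi'(W_0)V_0]=-2$. In the second case $\psi'(W_0)=0$. Using \eqref{eq.conv}, \eqref{eq.mean}, and $\lambda=1+O(\mu)$, we obtain
\begin{align}
d_{t+1}&=d_t+R\lambda\kappa\chi_t-2c_0^t+O(\mu^2),\label{eq.drift}\\
\ell_{t+1}&=\ell_t+R\lambda\kappa\chi_t+O(\mu^2).\nonumber
\end{align}
Here $R\lambda\kappa\le A/4$ and $\mu^2\le\beta A$. For small $\beta$ both increments are at most $5A$ in magnitude, which completes the induction.

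Finally, sum \eqref{eq.drift} over $1\le t<3k$ and use \eqref{eq.czero}:
\[
d_{3k}\le d_0+\frac{kA}2-kA+O(\beta kA)\le d_0-\frac\mu4 .\qedhere
\]
\end{proof}

\subsection{Reconstruction without help}
\begin{proof}[Proof of Theorem~\ref{thm.up}]
By Lemma~\ref{lem.cross}, $d_t\to\dopt$. Choose $t_1$ with $d_{t_1}<\dopt+\zeta$. Given $(x,\Phi,z)$, let $S$ be the set of $g$ for which \eqref{eq.alg} has error at most $\dopt+\zeta$ at time $t_1$. By Lemma~\ref{lem.se} the helped run succeeds w.h.p., so $\Pr_g(g+\bar v/\sqrt\kappa\in S)\ge1/2$ w.h.p. The Cauchy--Schwarz inequality, applied to the Gaussian likelihood ratio, gives
\[
\Pr\nolimits_g(g+\bar v/\sqrt\kappa\in S)^2\le\Pr\nolimits_g(g\in S)\,e^{\|\bar v\|^2/\kappa}.
\]
By \eqref{eq.orth} and \eqref{eq.par}, $\|\bar v\|_N^2/\kappa$ converges in probability to a number that is $O(A/k)=O(\mu/k^2)=O(\eps^{3/2})$.
\end{proof}

Thus $\lceil\exp(2C\eps^{3/2}N)\rceil$ independent runs contain a successful one w.h.p. A nearly optimal run can also be identified from the data.

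\begin{corollary}
For regular $\gamma$ and small $\eps$, an estimate whose error is w.h.p.\ at most $\dopt+O(\eps^{1/4})$ can be computed with $\exp(O(\eps^{3/2})N)$ operations on real numbers and $O(N^2)$ memory.
\end{corollary}
\begin{proof}
Set aside $m=\lfloor\eps N\rfloor$ measurements. Apply Theorem~\ref{thm.up} to the rest, with $2\eps$ in place of $\eps$ and $\zeta=\eps$. By \eqref{eq.geom}, one of $\exp(O(\eps^{3/2})N)$ runs has error at most $\dopt+O(\eps)$.

Return the run with the smallest squared residual on the reserved measurements. For a candidate $u$, this residual is $\sigma^2+\|x-u\|_N^2$ times a chi-squared variable with $m$ degrees of freedom. By a union bound, all these variables equal $m(1+O(\eps^{1/4}))$ w.h.p.
\end{proof}

\section{Performance of Query Algorithms}
We now show that no other scheme of restarts improves the power $3/2$. An \emph{$n$-query algorithm} receives $y$, adaptively requests at most $n$ products of $\Phi$ or $\Phi^T$ with vectors of its choice, and returns an estimate. Its rules are arbitrary measurable maps. The algorithms in a list may share randomness that is independent of $(x,\Phi,z)$, but each sees only its own products. Taking the best of $e^{\delta N}$ algorithms amounts to receiving $\delta N$ nats of advice from a helper who knows $x$, $\Phi$, and $z$.

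\begin{theorem}\label{thm.low}
Fix any $p$, $\gamma$, and $R$, and let $0<d<\dbp$ satisfy $T(d)>d$. There is $c>0$ such that, if
\begin{equation}\label{eq.delta}
\delta\le c\,\frac{(T(d)-d)^2}{\dbp-d}
\end{equation}
and $n=o(N/\log N)$, then w.h.p.\ every member of any given list of at most $e^{\delta N}$ $n$-query algorithms has error greater than $d$. For fixed $p$ and $\gamma$, the constant $c$ is uniform over $(R,d)$ in compact subsets of $(0,\infty)^2$.
\end{theorem}

For regular $\gamma$ and $R=R_{bp}-\eps$, take $d=d_c$. By \eqref{eq.geom}, the right side of \eqref{eq.delta} is $\Theta(\eps^{3/2})$. Moreover $d_c=\dbp-\Theta(\sqrt\eps)$, while $d_c-\dopt$ stays bounded away from zero. Since \eqref{eq.alg} uses a bounded number of products, Theorems~\ref{thm.up} and~\ref{thm.low} match up to the constant in the exponent.

\subsection{Reduction to scalar channels}
By conditioning on the shared randomness, we may assume that the algorithms are deterministic. Multiplying $n$ by a constant, we put each in the following form, using orthogonalization and dummy queries.
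\begin{itemize}
\item At step $0$, write $y=\sqrt N\omega_0o_0$, with $\omega_0>0$ and $\|o_0\|=1$.
\item At an odd step $l$, choose a unit vector $q_l$ orthogonal to the earlier $q$'s, and request $\Phi q_l$. Write its component orthogonal to $o_0,\dots,o_{l-1}$ as $\omega_lo_l$, with $\omega_l>0$ and $\|o_l\|=1$.
\item At an even step $l>0$, choose a unit vector $o_l$ orthogonal to the earlier $o$'s, and put $\omega_l=0$.
\end{itemize}
Every step ends by requesting $\Phi^To_l$. Let $P_l$ project onto the span of the $q$'s chosen through step $l$, with $P_0=0$, and put
\[
\Delta_l=\|P_l^\perp x\|_N^2,\qquad a_l=\sigma^2+\Delta_l .
\]
We make the final estimate the last query to $\Phi$, so its error is at least $\Delta_n$.

With auxiliary independent vectors $G_l'\sim\mathcal{N}(0,I_N)$, define
\[
G_l=\sqrt NP_l^\perp\Phi^To_l+P_lG_l',\qquad
\alpha_l=\frac{\langle G_l,P_l^\perp x\rangle}{N\Delta_l}.
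\]
Let $\phi_0=-1$, let $\phi_l=\langle q_l,x\rangle/\sqrt N$ for odd $l$, and let $\phi_l=0$ otherwise. Then $\phi_l^2=a_{l-1}-a_l$ for $l\ge1$, and
\begin{equation}\label{eq.proj}
\langle o_l,\Phi x-y\rangle=\sqrt N(\alpha_l\Delta_l+\omega_l\phi_l).
\end{equation}
Put $R_l=(M-l)/N$. We will see that the typical values of $\omega_l$ (for $l$ zero or odd) and of $\alpha_l$ are
\[
\bar\omega_0=\sqrt{R_0a_0},\quad\bar\omega_l=\sqrt{R_la_l/a_{l-1}},\quad\bar\alpha_l=-\bar\omega_l\phi_l/a_l .
\]
They satisfy
\begin{equation}\label{eq.bar}
\bar\alpha_0^2=\frac{R_0}{a_0},\qquad\bar\alpha_l^2=R_l\Big(\frac1{a_l}-\frac1{a_{l-1}}\Big)\quad(l\ge1).
\end{equation}
Let $\hat\alpha_l$ be $\alpha_l$ rounded to a multiple of $1/N$, and define
\begin{gather*}
\xi_l=G_l+\hat\alpha_lP_lx,\qquad S_j=\sum_{l\le j}\hat\alpha_l^2,\\
m^j=K_{S_j}'\Big(\sum_{l\le j}\hat\alpha_l\xi_l\Big).
\end{gather*}
Let $\Pi_j$ project onto the span of $m^j$ and the range of $P_{j+1}$. Finally, let $\mathcal A$ be the event that $\|\Phi\|\le2+\sqrt R$, $\|x\|_N\le1$, and $\|y\|^2\le2M(1+\sigma^2)$. It holds w.h.p.\ and does not depend on the algorithm.

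The next lemma says that, after step $j$, the algorithm effectively sees $x$ through a scalar channel of SNR $S_j$ with posterior mean $m^j$.

\begin{lemma}\label{lem.ld}
There is $c_1>0$, depending only on $p,\gamma,R,d$ and locally uniform in $(R,d)$, with the following property. Fix $0<v\le1/2$, and let $i\le j<n$. The probability that $\mathcal A$ holds, $\Delta_j\ge d$, and one of
\begin{gather}
\textstyle\sum_{l\le j}(\hat\alpha_l-\bar\alpha_l)^2\le v^2,\label{eq.L1}\\
\|\Pi_j(x-m^j)\|_N\le v,\label{eq.L2}\\
\big|\|x-m^j\|_N-\mmse(S_j)^{1/2}\big|\le v,\label{eq.L3}\\
\|m^j-m^i\|_N\le\big(\mmse(S_i)-\mmse(S_j)\big)^{1/2}+v\label{eq.L4}
\end{gather}
fails is at most $\exp(-c_1v^2N+o(N))$, uniformly over $i$, $j$, and the algorithm.
\end{lemma}
\begin{proof}
We compare three laws of $x$ and the variables of steps $0,\dots,j$. Let $P$ be the true law, and let $J$ consist of $0$ and the odd $l\le j$.

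\emph{Step 1: a law without signal.} Under $Q$, let $x$, $\Phi$, and $y\sim\mathcal{N}(0,I_M)$ be independent. Given the answers so far, the block of $\Phi$ orthogonal to all the $o$'s and $q$'s is still i.i.d.\ Gaussian. Hence, given the past, $N\omega_l^2$ is chi-squared with $M-l$ degrees of freedom for $l\in J$, the corresponding $o_l$ is uniform among admissible directions, and each $G_l$ is standard Gaussian.

The full likelihood ratio is $\sigma^{-M}\exp(\|y\|^2/2-\|y-\Phi x\|^2/(2\sigma^2))$. The part of $y-\Phi x$ orthogonal to the $o$'s comes only from the unexplored block, and has variance $\Delta_j$ in each of $M-j-1$ dimensions. Integrating it out and using \eqref{eq.proj} gives
\begin{equation}\label{eq.PQ}
-\frac2N\ln\frac{dP}{dQ}=R_0\ln a_j-\omega_0^2+\sum_{l\le j}\frac{(\alpha_l\Delta_l+\omega_l\phi_l)^2}{\sigma^2}+o(1).
\end{equation}
Here and below we work on the event $\mathcal B$ that $d\le\Delta_j\le\Delta_0\le1$ and all $\omega_l$ and $|\alpha_l|$, $l\le j$, are at most a suitable constant. It contains $\mathcal A\cap\{\Delta_j\ge d\}$, since $|\alpha_l|\le\|\Phi\|/\sqrt{\Delta_l}$ and $\omega_l\le\|\Phi\|$ for $l\ge1$.

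\emph{Step 2: scalar channel laws.} For a deterministic vector $\alpha'$, let $Q_{\alpha'}$ generate the steps as $Q$ does, with two changes. The $\omega_l$, $l\in J$, are standard exponential, and $G_l\sim\mathcal{N}(\alpha_l'P_l^\perp x,I)$. On $\{\hat\alpha=\alpha'\}$, the Gaussian shifts contribute
\begin{equation}\label{eq.shift}
\sum_{l\le j}\Delta_l\alpha_l^2+o(1)
\end{equation}
to $-\frac2N\ln(dQ/dQ_{\alpha'})$. By Stirling's formula and the inequality $\ln\omega\le\ln\bar\omega+\omega/\bar\omega-1$, each $\omega_l$ with $l\in J$ contributes at least
\begin{equation}\label{eq.chi}
\omega_l^2+R_l-R_l\ln\frac{\bar\omega_l^2}{R_l}-\frac{2R_l\omega_l}{\bar\omega_l}-O\Big(\frac{\log N}N\Big).
\end{equation}
Add \eqref{eq.PQ}, \eqref{eq.shift}, and \eqref{eq.chi}, using the identity
\[
\frac{(\alpha\Delta+\omega\phi)^2}{\sigma^2}+\Delta\alpha^2
=\frac{\omega^2\phi^2}{a}+\frac{a\Delta}{\sigma^2}\Big(\alpha+\frac{\omega\phi}{a}\Big)^2
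\]
for $a=\sigma^2+\Delta$. The logarithms telescope up to $O(n/N)$, because $a_l$ is monotone and $|R_l-R_0|\le n/N$. Outside the last square, the coefficient of $\omega_l^2$ is $R_l/\bar\omega_l^2$. Since $n\log N=o(N)$, the sum is at least
\[
\sum_{l\in J}R_l\Big(\frac{\omega_l}{\bar\omega_l}-1\Big)^2+\sum_{l\le j}\frac{a_l\Delta_l}{\sigma^2}\Big(\alpha_l-\bar\alpha_l\frac{\omega_l}{\bar\omega_l}\Big)^2-o(1).
\]
We have $\bar\alpha_l^2/R_l\le1/a_l$ and $1/a_l+\sigma^2/(a_l\Delta_l)=1/\Delta_l$, while $\bar\alpha_l=0$ for $l\notin J$. By the Cauchy--Schwarz inequality, the terms with index $l$ total at least $\Delta_l(\alpha_l-\bar\alpha_l)^2$. Thus, on $\mathcal B\cap\{\hat\alpha=\alpha'\}$,
\begin{equation}\label{eq.dom}
\frac{dP}{dQ_{\alpha'}}\le\exp\Big(-\frac{Nd}2\sum_{l\le j}(\hat\alpha_l-\bar\alpha_l)^2+o(N)\Big).
\end{equation}
On $\mathcal B$, the vector $\hat\alpha$ takes $e^{O(n\log N)}=e^{o(N)}$ values. Summing \eqref{eq.dom} over them proves the claim for \eqref{eq.L1}.

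\emph{Step 3: concentration.} If \eqref{eq.L1} holds, then $\|\hat\alpha\|\le\sqrt{R\gamma}+1$ for large $N$, by \eqref{eq.bar}. By \eqref{eq.dom}, it suffices to bound the failure probabilities of \eqref{eq.L2}--\eqref{eq.L4} under each $Q_{\alpha'}$ with $\|\alpha'\|\le\sqrt{R\gamma}+1$, with $\alpha'$ replacing $\hat\alpha$ in the definitions.

Under this law the vectors $\xi_l-\alpha_l'x$ are i.i.d.\ standard Gaussian and independent of $x$. The answers to the queries are determined by $P_l^\perp G_l=P_l^\perp\xi_l$ and by the $\omega_l$ and $o_l$, which are drawn without using $x$. Given these variables and $\xi_0,\dots,\xi_j$, the entries of $x$ are therefore independent with mean $m^j$. By \eqref{eq.var} they are sub-Gaussian with variance proxy $1/p$. The projection $\Pi_j$ is fixed by the conditioning and has rank at most $n+1$. A $\frac12$-net of the unit sphere of its range shows that \eqref{eq.L2} fails with probability at most $5^{n+1}e^{-pv^2N/8}$.

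The monotone map $\Gamma$ that sends $\mathcal{N}(0,1)$ to the law of $X$ is $(1/p)$-Lipschitz: we have $|\Gamma(t)|\le|t|$, and $\Gamma'(t)=e^{(\Gamma(t)^2-t^2)/2}/p$ wherever $\Gamma(t)\ne0$. With \eqref{eq.var}, this makes $\|x-m^j\|$ and $\|m^j-m^i\|$ $O(1)$-Lipschitz functions of a standard Gaussian vector. Their second moments are $N\mmse(S_j)$ and $N(\mmse(S_i)-\mmse(S_j))$. Gaussian concentration gives the claim for \eqref{eq.L3} and \eqref{eq.L4}.
\end{proof}

\subsection{Proof of the lower bound}
We first give every algorithm the progress of ordinary BP for free. This part is common to the whole list, so the union bound need only cover deviations that occur after BP has stalled.

\emph{Step 1: the common part.} Fix a small $\zeta>0$. Let every algorithm begin by running BP until its limiting error is below $\dbp+\zeta$, and by querying the resulting estimate. This takes steps $0,\dots,i$, where $i$ does not depend on $N$. We use the same auxiliary vectors for all algorithms. W.h.p.\ $\Delta_i\le\dbp+\zeta$.

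For these steps, apply Lemma~\ref{lem.ld} with arbitrarily small $v$; below, $o(1)$ terms vanish in probability. If $\Delta_j\ge d$, then \eqref{eq.L1} and \eqref{eq.bar} give $S_j=R/a_j+o(1)$. By \eqref{eq.L2} and \eqref{eq.L3},
\begin{align*}
\Delta_{j+1}&\ge\|x-m^j\|_N^2-\|\Pi_j(x-m^j)\|_N^2\\
&=T(\Delta_j)+o(1).
\end{align*}
As $\Delta_0\to p\ge\dbp$ and $T$ is increasing, induction shows that $\Delta_i\ge\dbp-o(1)$.

The vector $m^i-P_ix$ is in the range of $\Pi_i$, so it is asymptotically orthogonal to $x-m^i$ by \eqref{eq.L2}. Hence $\|m^i-P_ix\|_N^2=\Delta_i-T(\Delta_i)+o(1)$. With $s=R/(\sigma^2+\dbp)$, we conclude that w.h.p.
\begin{equation}\label{eq.prefix}
|\Delta_i-\dbp|+|S_i-s|+\|m^i-P_ix\|_N^2=O(\zeta).
\end{equation}

\emph{Step 2: the remaining queries.} Now fix $v$, and let $\delta\le c_1v^2/2$. By a union bound, w.h.p.\ \eqref{eq.L1}--\eqref{eq.L4} hold for every algorithm in the list and every $j\ge i$ with $\Delta_j\ge d$. For such $j$, equations \eqref{eq.bar}, \eqref{eq.L1}, and \eqref{eq.prefix} give
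\begin{equation}\label{eq.snr}
\sqrt{S_j-S_i}\le\sqrt{\frac R{\sigma^2+d}-s}+v+O(\sqrt\zeta).
\end{equation}
Next, $\Delta_i-\Delta_{j+1}=\|P_{j+1}(x-P_ix)\|_N^2$. Split $x-P_ix$ into $x-m^j$, $m^j-m^i$, and $m^i-P_ix$. Then \eqref{eq.L2}, \eqref{eq.L4}, and \eqref{eq.prefix} yield
\[
\sqrt{\Delta_i-\Delta_{j+1}}\le F\big(\sqrt{S_j-S_i}\big)+2v+O(\sqrt\zeta),
\]
where $F(r)=(\mmse(s)-\mmse(s+r^2))^{1/2}$. Since $-\mmse'$ is continuous and positive, $F$ is increasing, and it is Lipschitz on bounded intervals. Inserting \eqref{eq.snr} gives
\begin{equation}\label{eq.final}
\sqrt{\Delta_i-\Delta_{j+1}}\le\sqrt{\dbp-T(d)}+C_1v+O(\sqrt\zeta),
\end{equation}
where $C_1\ge1$ is locally uniform in $(R,d)$. Choose
\[
v=\frac{T(d)-d}{4C_1\sqrt{\dbp-d}}\le\frac{\sqrt{\dbp-d}-\sqrt{\dbp-T(d)}}{2C_1},
\]
and then choose $\zeta$ small. The right side of \eqref{eq.final} is then less than $\sqrt{\Delta_i-d}$, so $\Delta_{j+1}>d$. Since $\Delta_i>d$, induction gives $\Delta_n>d$ for every algorithm in the list. The condition $\delta\le c_1v^2/2$ is \eqref{eq.delta} with $c=c_1/(32C_1^2)$. This proves Theorem~\ref{thm.low}.\hfill$\square$

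\section{Conclusion}
For sparse Gaussian signals and regular noise levels, we determined how many restarts are needed to reach the MMSE at a small distance $\eps$ inside Region~3. Randomly perturbed BP succeeds within $\exp(O(\eps^{3/2})N)$ runs, and no list of algorithms using $o(N/\log N)$ matrix-vector products each can improve the order of this exponent. The cost remains exponential for fixed $\eps$, but its exponent vanishes faster than the distance to the threshold. The best constant in the exponent, its value deep inside Region~3, and the power of algorithms with unrestricted access to the matrix remain open.

\end{document}
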